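\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\EQ}{\mathbf{E}^{\mathbf{Q}}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\var}{\operatorname{var}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Iterated random warps, a solvable Wright--Fisher flow\\
and the structural expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To test their estimator of the structural expectation, Dupuy, Loubes and Maza
generate warping functions by composing $N$ random two-piece linear maps of size
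$\epsilon$. We determine what this algorithm simulates. When
$N\epsilon^2/3\to\tau$, it converges to a flow of Wright--Fisher diffusions whose
maps are continuous, flat near both endpoints and $\mathcal C^1$ in between. The
joint law of position and slope is given exactly by the latitude and the winding
of a Brownian motion on the sphere. Despite the smoothness of the maps, an
increment of length $\delta$ has variance equivalent to an explicit multiple of
$\delta/\sqrt{\log(1/\delta)}$, so the estimator has a rough Gaussian limit. For
large $\tau$ the flow collapses onto a window of width $\exp(-\tau^2S)$, where $S$
is asymptotically $\frac12$-stable. For the algorithm itself, we find the
crossover from this behaviour to exponential contraction.
\end{abstract}

{\small\noindent\textbf{Subject Class. MSC-2020}: 60H10, 60F17, 62R10, 62G20.}

\section{Stochastic model for iterated phase variations}\label{s_model}

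In curve registration, a sample of curves is regarded as one pattern $f$ read on
randomly distorted clocks, $f_i=f\circ H_i^{-1}$. Dupuy, Loubes and Maza
\cite{DLM} estimate the structural expectation $f_{ES}=f\circ(\E H)^{-1}$ by
averaging inverse curves, and their limiting error is governed by the covariance
of the warping process $H$. Trying such a method on simulated data requires random
increasing bijections of $[0,1]$ with large fluctuations and a known mean. The
solution adopted in \cite[Section 4.1]{DLM} is to compose thousands of small
centered deformations. Iterative generators remain in use, see for instance
\cite{AL}. To our knowledge, however, only the mean of this one has been
determined.

Other generators are better understood. Those based on Dirichlet increments
converge either to a deterministic map or to a pure jump process \cite{BK}, and
their first two moments are computed in \cite{LCD}. A model built on a linear
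structure for warps is given in \cite{MZW}. For compositions, the general theory
of smooth stochastic flows is in \cite{Kunita}, and contraction under a fixed law
of interval homeomorphisms is studied for example in \cite{AM}. Small
\emph{localized} deformations of the circle lead to the coalescing Brownian flow
\cite{NT}. The object closest to ours is the flow of Wright--Fisher diffusions
attached to Kingman's coalescent \cite{BLG}. The maps of these last two flows are
step functions. The flow found here lies between the smooth and the coalescing
cases, and neither theory gives its covariance or its long time behaviour.

We now describe the algorithm. For $x\in[0,1]$ and $u\in(0,1)$, put
$$q(x)=x(1-x),\qquad \psi_u(x)=\min\Big(\frac xu,\frac{1-x}{1-u}\Big).$$
Let $0<\epsilon\leq1/100$. Take independent variables $U_k$, uniform on
$[10\epsilon,1-10\epsilon]$, and $\eta_{ik}$, uniform on $[-1,1]$. The warp of the
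$i$-th curve is
\begin{equation}\label{scheme}
H_i^{(N)}=W_{iN}\circ\dots\circ W_{i1},\qquad
W_{ik}(x)=x+\epsilon\,\eta_{ik}\,\psi_{U_k}(x).
\end{equation}
Thus $W_{ik}$ moves the knot $U_k$ by $\epsilon\eta_{ik}$ and is affine on each
side of it. As in \cite{DLM}, all curves share the same knots, so they are
independent only conditionally on $(U_k)$. We write
$$h=\epsilon^2/3,\qquad \tau_N=Nh .$$

Our aim is to describe the law of \eqref{scheme} for small $\epsilon$. That a
diffusion limit exists is to be expected. The main finding is that its slope can
be solved exactly, through a Brownian motion on the sphere whose poles are the two
endpoints of the interval. This motion never hits the poles, which makes the
limiting warps continuous. But it comes very close to them, which makes their
covariance almost as rough as that of a jump process, and their contraction faster
than exponential.

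Section~\ref{s_diffusive} treats the case where $\tau_N$ converges and applies it
to the structural expectation. Section~\ref{s_long} deals with
$\tau_N\to\infty$. Section~\ref{s_num} returns to the numerical values of
\cite{DLM}. All proofs are gathered in Appendix~\ref{s_proofs}.

\section{Theoretical study of the diffusive case}\label{s_diffusive}

Regard $\psi(x)=(\psi_u(x))_u$ as an element of $L^2(0,1)$. Splitting the integral
at $x$ and $y$ gives, for $0<x\leq y<1$,
\begin{equation}\label{cov}
c(x,y):=\langle\psi(x),\psi(y)\rangle
=x(1-y)\Big(2+\log\frac{y(1-x)}{x(1-y)}\Big).
\end{equation}
Let $\BB$ be a cylindrical Brownian motion on $L^2(0,1)$. The continuous model is
\begin{equation}\label{sde}
dH_s(x)=\langle\psi(H_s(x)),d\BB_s\rangle,\qquad H_0(x)=x\in[0,1].
\end{equation}
Since $c(x,x)=2q(x)$, each point follows the Wright--Fisher diffusion with
generator $q\,\partial_x^2$, absorbed at $0$ and $1$. Without the logarithm,
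\eqref{cov} would be the covariance of the Kingman flow \cite{BLG} run at twice
its speed.

Consider also Brownian motion on the unit sphere, generated by the
Laplace--Beltrami operator. Let $\theta_s$ be its colatitude, let
$Z_s=(1-\cos\theta_s)/2$, and let $\varphi_s\in\mathbb R$ be its continuous
longitude, with $\varphi_0=0$. The generator of $(Z,\varphi)$ is
$\partial_z q\,\partial_z+(4q)^{-1}\partial_\varphi^2$. The transition density of
$Z$ is
$$p_s(x,y)=\sum_{k\geq0}(2k+1)e^{-k(k+1)s}P_k(1-2x)P_k(1-2y),$$
where the $P_k$ are the Legendre polynomials. For $s>0$ it is smooth, symmetric
and positive on $[0,1]^2$. We write $\E_x$ when $Z_0=x\in(0,1)$, and set
$$T_s=\int_0^s\frac{dt}{2q(Z_t)},\qquad
a_s(x)=\frac12\int_0^s\big(p_t(x,0)+p_t(x,1)\big)\,dt .$$

\subsection{The limiting warp and its slope}

\begin{theorem}[Diffusion limit]\label{t_limit}
Equation \eqref{sde} has a pathwise unique solution for each $x$. Fix $\tau>0$.
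\begin{itemize}
\item[i)] The map $H_\tau$ has a continuous version. Almost surely there are
$0<A_\tau<B_\tau<1$ such that $H_\tau=0$ on $[0,A_\tau]$, $H_\tau=1$ on
$[B_\tau,1]$, and $H_\tau$ is an increasing $\mathcal C^1$ diffeomorphism from
$(A_\tau,B_\tau)$ onto $(0,1)$. The densities of $A_\tau$ and $B_\tau$ are
$p_\tau(\cdot,0)$ and $p_\tau(\cdot,1)$.
\item[ii)] If $\epsilon\to0$ and $\tau_N\to\tau$, then for every $m$ the vector
$(H_1^{(N)},\dots,H_m^{(N)})$ converges in law in $\mathcal C([0,1])^m$ to $m$
independent copies of $H_\tau$.
\end{itemize}
\end{theorem}

The laws of $A_\tau$ and $B_\tau$ depend only on the one-point motion, and express
the classical duality of \cite{Siegmund}. The next result is specific to
\eqref{cov}. On the event $\Omega_x=\{A_\tau<x<B_\tau\}$, let
$$\Lambda_\tau(x)=H_\tau'(x)\sqrt{q(x)/q(H_\tau(x))},$$
which is the slope of the warp in the coordinate $\theta$.

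\begin{theorem}[Spherical representation]\label{t_sphere}
Let $x\in(0,1)$ and $\tau>0$. For every measurable $g\geq0$,
\begin{equation}\label{sphere}
\E\big[H_\tau'(x)\,g\big(H_\tau(x),\log\Lambda_\tau(x)\big);\Omega_x\big]
=\E_x\,g(Z_\tau,T_\tau+\varphi_\tau).
\end{equation}
If $p\in[-1,1]$ and $\mu=\sqrt{1-p^2}$, then
\begin{equation}\label{moments}
\E\big[\Lambda_\tau(x)^p\,q(H_\tau(x))^{(1+\mu)/2};\Omega_x\big]
=q(x)^{(1+\mu)/2}e^{-\mu(\mu+1)\tau}.
\end{equation}
Moreover, as $r\to\infty$,
\begin{equation}\label{tail}
\E\big[H_\tau'(x);H_\tau'(x)>r\big]\sim a_\tau(x)\sqrt{\frac{2}{\pi\log r}} .
\end{equation}
In particular $H_\tau'(x)$ has mean one, and $\E H_\tau'(x)^p=\infty$ for all $p>1$.
\end{theorem}

\subsection{Covariance and estimator of the structural expectation}

The central limit theorems of \cite{DLM} assume that
\begin{equation}\label{hyp}
\var\big(H(y)-H(x)\big)\leq C_1|y-x|^2 .
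\end{equation}
At the other extreme, any increasing process with values in $[0,1]$ and identity
mean satisfies the bound $|y-x|$, and this order is attained by a single jump at a
uniform location. The limiting warp misses the order of a jump only by the square
root of a logarithm.

\begin{theorem}[Exact modulus of the covariance]\label{t_cov}
For $x\in(0,1)$ and $\tau>0$, as $\delta\downarrow0$,
$$\var\big(H_\tau(x+\delta)-H_\tau(x)\big)
\sim\kappa_\tau(x)\,\frac{\delta}{\sqrt{\log(1/\delta)}},$$
where
$$\kappa_\tau(x)=\frac1{\sqrt{2\pi}}\int_0^\tau\big(1-e^{-2(\tau-s)}\big)
\big(p_s(x,0)+p_s(x,1)\big)\,ds\in(0,\infty).$$
\end{theorem}

So \eqref{hyp} fails for $H_\tau$ on every subinterval, and the best constant
$C_1$ for \eqref{scheme} tends to infinity in the diffusion limit. Asymptotic
normality nevertheless survives. Let $f$ be continuous and strictly increasing on
$[0,1]$, and observe $Y_{ij}=f\circ(H_i^{(N)})^{-1}(j/n)$ for $1\leq i\leq m$ and
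$0\leq j\leq n$. Here $f_{ES}=f$, and the estimator of \cite{DLM} is
$$\widehat{f_{ES}^{-1}}(y)=\frac1m\sum_{i=1}^m\frac{j_i(y)}n,\qquad
j_i(y)=\arg\min_j|Y_{ij}-y| .$$

\begin{corollary}\label{c_clt}
Let $m\to\infty$, $n/\sqrt m\to\infty$, $\epsilon\to0$ and $\tau_N\to\tau>0$, with
no relation between $m$ and $\epsilon$. Then, for the uniform norm,
$$\sqrt m\Big(\widehat{f_{ES}^{-1}}-f^{-1}\Big)\xrightarrow{\ \D\ }G\circ f^{-1},$$
where $G$ is a continuous centered Gaussian process with the covariance of
$H_\tau$. Almost surely, at almost every point, $G$ satisfies no H\"older
condition of order greater than $\frac12$.
\end{corollary}

For i.i.d.\ processes it is known that monotonicity can replace \eqref{hyp} in
the central limit theorem \cite[Section 2.11]{VW}. The interest of the corollary
lies in the limit, which is rough although $H_\tau$ is $\mathcal C^1$ outside two
points.

\section{Extensions to long runs}\label{s_long}

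\subsection{Collapse of the flow}

The coalescing flows of \cite{NT,BLG} reduce to a single step in finite time,
while smooth flows on a circle contract at most exponentially. Our flow does
neither. Let $\cN$ be a standard normal variable. Recall that $\cN^{-2}$ is
$\frac12$-stable, with $\E e^{-z\cN^{-2}}=e^{-\sqrt{2z}}$.

\begin{theorem}[Width of the transition window]\label{t_width}
We have
$$\frac1{\tau^2}\log\frac1{B_\tau-A_\tau}\xrightarrow[\tau\to\infty]{\D}\cN^{-2}.$$
\end{theorem}

\subsection{Keeping the step size positive}

The diffusion limit says nothing about \eqref{scheme} when $\tau_N$ grows at a
prescribed rate. To cover all such regimes, we measure the steepness of the warp
at a random level. Let $Y$ be uniform on $[0,1]$ and independent of the algorithm,
and put
$$\Sigma_N=\log\,(H_1^{(N)})'\Big((H_1^{(N)})^{-1}(Y)\Big).$$

\begin{theorem}[Uniform law of the steepness]\label{t_discrete}
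There is an absolute constant $C$ such that, for all $N\geq1$,
$0<\epsilon\leq1/100$ and $0<\mu\leq1$,
$$\Big|\,\E e^{-\mu^2\Sigma_N/2}
-\exp\Big\{-\tau_N\,\mu\tanh\Big(\frac\mu2\log\frac1\epsilon\Big)\Big\}\Big|
\leq C(\mu+\tau_N\mu^2).$$
\end{theorem}

\begin{corollary}\label{c_regimes}
Let $\epsilon\to0$, $\tau_N\to\infty$ and
$\tau_N/\log(1/\epsilon)\to\rho\in[0,\infty]$.
\begin{itemize}
\item[i)] If $\rho=0$, then $\Sigma_N/\tau_N^2$ converges in law to $\cN^{-2}$.
\item[ii)] If $0<\rho<\infty$, then $\Sigma_N/\tau_N^2$ converges to the law with
Laplace transform
$z\mapsto\exp\{-\sqrt{2z}\tanh(\sqrt{2z}/(2\rho))\}$.
\item[iii)] If $\rho=\infty$, then $\Sigma_N/(\tau_N\log(1/\epsilon))\to1$ in
probability.
\end{itemize}
\end{corollary}

A deterministic contraction rate therefore appears only after many more than
$\epsilon^{-2}\log(1/\epsilon)$ iterations. Composing a distribution function with
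a two-piece linear map is also the Bayes update of Horstein's feedback code
\cite{Horstein,SF}. In that language $\Sigma_N$ is an information density, and
iii) corresponds to its usual law of large numbers.

\section{Numerical consequences}\label{s_num}

The values $N=3000$ and $\epsilon=0.005$ of \cite{DLM} give $\tau_N=0.025$. By
\eqref{moments} with $p=0$ and by Theorem~\ref{t_limit},
$$\var H_\tau(x)=q(x)(1-e^{-2\tau}),\qquad \E A_\tau=\tfrac12(1-e^{-2\tau}).$$
At $x=0.2$ the limiting standard deviation is $0.088$, in line with the range from
$0.05$ to $0.35$ reported there for thirty curves. We also get
$\E A_\tau\approx0.024$, which is less than the knot-free margin
$10\epsilon=0.05$. One should therefore expect the endpoint effects to be damped
in that experiment, and to emerge when the step is refined at constant variance.
These figures come from the limiting formulas. We do not claim a rate of
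convergence in Theorem~\ref{t_limit}.

If \eqref{hyp} is wanted uniformly in $\epsilon$, it suffices to move the knot by
$\epsilon\,q(U_k)\eta_{ik}$. Indeed $q(u)\psi_u$ is $1$-Lipschitz, so each step
multiplies the second moment of an increment by at most $1+h$, and \eqref{hyp}
holds with $C_1=e^{\tau_N}-1$.

\appendix
\section{Proofs and technical lemmas}\label{s_proofs}

We first study the continuous model \eqref{sde} and then turn to the algorithm.
The map $\psi:[0,1]\to L^2(0,1)$ is continuous, vanishes at $0$ and $1$, and is
$\mathcal C^1$ on $(0,1)$. Its derivative $\psi'_u(x)$ equals $1/u$ for $u>x$ and
$-1/(1-u)$ for $u<x$. Hence
\begin{equation}\label{gram}
\|\psi\|^2=2q,\qquad\langle\psi,\psi'\rangle=q',\qquad\|\psi'\|^2=\frac1q-2,
\end{equation}
and $\|\psi'(y)-\psi'(x)\|^2=\int_x^yq^{-2}$ for $x<y$. We often use $q'^2=1-4q$
and $q''=-2$.

\subsection{Results for the continuous model}

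\subsubsection{The clock of spherical Brownian motion}

We recall the skew product decomposition \cite[Section 7.15]{IM}. The process $Z$
solves $dZ=q'(Z)ds+\sqrt{2q(Z)}\,d\beta$ and never reaches $0$ or $1$. Given $Z$,
the variable $\varphi_s$ is centered Gaussian with variance $T_s$. Put
$w(x)=\frac12\log\frac x{1-x}$, so that $w'=1/(2q)$ and $q=1/(4\cosh^2w)$. Then
$w(Z_s)=b_{T_s}$, where $b$ is a linear Brownian motion started at $w(x)$, and the
inverse function of $T$ is
\begin{equation}\label{sigma}
\sigma(t)=\frac12\int_0^t\frac{du}{\cosh^2b_u}.
\end{equation}

\begin{lemma}\label{l_clock}
Fix $x\in(0,1)$ and $s>0$. For $\mu\geq0$,
\begin{equation}\label{eigen}
\E_x\big[q(Z_s)^{\mu/2}e^{-\mu^2T_s/2}\big]=q(x)^{\mu/2}e^{-\mu(\mu+1)s}.
\end{equation}
The number $a_s(x)$ is finite and, as $L\to\infty$,
\begin{equation}\label{clocktail}
\Prob(\sigma(L)<s)=\Prob(T_s>L)\sim a_s(x)\sqrt{\frac2{\pi L}} .
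\end{equation}
Finally, $\sigma(L)/\sqrt L$ converges in law to $|\cN|$.
\end{lemma}

\begin{proof}
We have $(q\,(q^{\mu/2})')'=\big(\frac{\mu^2}{4q}-\mu(\mu+1)\big)q^{\mu/2}$. So
$q(Z_s)^{\mu/2}e^{\mu(\mu+1)s-\mu^2T_s/2}$ is a local martingale, bounded on
bounded time intervals. This gives \eqref{eigen}, which we rewrite as
$$1-\E_xe^{-\mu^2T_s/2}=1-q(x)^{\mu/2}e^{-\mu(\mu+1)s}
-\E_x\big[(1-q(Z_s)^{\mu/2})e^{-\mu^2T_s/2}\big].$$
Divide by $\mu$ and let $\mu\downarrow0$. Since $Z_s$ has a bounded density,
dominated convergence gives the limit
$$\tilde a_s=s+\tfrac12\E_x\log\big(q(Z_s)/q(x)\big),$$
which is therefore nonnegative. Jensen's inequality then shows that
$\tilde a_s\to0$ as $s\to0$. With $p=p_s(x,\cdot)$, two integrations by parts give
$$\frac d{ds}\E_x\log q(Z_s)=\int_0^1(qp')'\log q=-\int_0^1q'p'=p(0)+p(1)-2 .$$
Hence $\tilde a_s=a_s(x)$, that is, $1-\E_xe^{-zT_s}\sim a_s(x)\sqrt{2z}$ as
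$z\downarrow0$. Karamata's Tauberian theorem \cite[XIII.5]{Feller} yields
\eqref{clocktail}.

By scaling, $\sigma(L)/\sqrt L$ has the law of
$\frac12\int\cosh^{-2}(z)\,l\big((z-w(x))/\sqrt L\big)dz$, where $l$ is the local
time at time one of a Brownian motion started at $0$. This converges to $l(0)$,
which has the law of $|\cN|$.
\end{proof}

By monotonicity and the continuity of $s\mapsto a_s(x)$, the equivalent in
\eqref{clocktail} also holds for $\Prob(\sigma(L')\leq s')$ whenever $L'/L\to1$
and $s'\to s$.

\subsubsection{Construction of the flow and law of the slope}

\begin{proof}[Proof of Theorem~\ref{t_limit} i) and Theorem~\ref{t_sphere}]
We use the following result \cite[Section 4.6]{Kunita}. If the coefficient of an
equation of the form \eqref{sde} is a bounded map $\mathbb R\to L^2$ with a
bounded H\"older continuous derivative, then the solutions form a continuous flow
of increasing $\mathcal C^1$ diffeomorphisms, and the spatial derivative solves
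the linearized equation.

Apply this to $\psi$ multiplied by smooth cutoffs, compactly supported in $(0,1)$
and equal to one near $[1/k,1-1/k]$. The resulting flows agree until the exit time
$\zeta_k(x)$ from $(1/k,1-1/k)$. They define $H_s(x)$ for
$s<\zeta(x)=\lim_k\zeta_k(x)$. By continuity and preservation of order,
$I_\tau=\{x:\zeta(x)>\tau\}$ is an open interval, on which $H_\tau$ is
$\mathcal C^1$ with positive derivative.

For fixed $x$, the bounded local martingale $X_s=H_s(x)$ tends to $0$ or $1$ at
time $\zeta(x)$, and we freeze it there. This solves \eqref{sde}. Any solution in
$[0,1]$ is a martingale, so it stays at an endpoint after reaching it. Pathwise
uniqueness follows, and the solutions started from two given points remain
ordered.

For $s<\zeta(x)$ let $J_s=H_s'(x)$ and $\Lambda_s=J_s\sqrt{q(x)/q(X_s)}$. We have
$dJ=J\langle\psi'(X),d\BB\rangle$. By \eqref{gram}, the drift of $\log J$ is
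$-\frac12(1/q-2)$. The drift of $\frac12\log q(X)$ is
$\frac12q(\log q)''=-\frac12(1/q-2)$ as well. Thus
$$d\log\Lambda=\langle\nu(X),d\BB\rangle,\qquad\nu=\psi'-\frac{q'}{2q}\psi,$$
and \eqref{gram} gives
$$\langle\nu,\psi\rangle=0,\qquad\|\nu\|^2=\langle\nu,\psi'\rangle=\frac1{2q}.$$
Under the probability $J_{\tau\wedge\zeta_k}\cdot\Prob$, the noise acquires the
drift $\psi'(X)$, by Girsanov's theorem. Up to time $\tau\wedge\zeta_k$ we then
have
$$dX=q'(X)\,ds+\sqrt{2q(X)}\,d\beta^1,\qquad
d\log\Lambda=\frac{ds}{2q(X)}+\frac{d\beta^2}{\sqrt{2q(X)}},$$
with independent Brownian motions $\beta^1,\beta^2$. These are the equations of
$(Z,T+\varphi)$. Restrict to $\{\zeta_k>\tau\}$ and let $k\to\infty$. Since $Z$
stays in $(0,1)$, monotone convergence gives \eqref{sphere}, with
$\{x\in I_\tau\}$ in place of $\Omega_x$.

Take $g=1$ and integrate over $x$. The open interval
$H_\tau(I_\tau)\subset(0,1)$ has expected length one, so it equals $(0,1)$ almost
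surely. Write $I_\tau=(A_\tau,B_\tau)$, and extend $H_\tau$ by $0$ on the left and
by $1$ on the right. The extension is continuous. Comparison with the rational
points of $I_\tau$ shows that it agrees almost surely with the frozen solution at
each fixed $x$.

Next take $g$ depending on its first argument only, and integrate \eqref{sphere}
over starting points in $(0,x)$. The left side becomes
$\E\int_0^{H_\tau(x)}g$. Therefore
$\Prob(H_\tau(x)>y)=\int_0^xp_\tau(z,y)\,dz$ for almost every $y$. Letting
$y\downarrow0$ and $y\uparrow1$ gives the densities of $A_\tau$ and $B_\tau$. In
particular $A_\tau>0$ and $B_\tau<1$ almost surely.

Formula \eqref{moments} follows from \eqref{sphere} and \eqref{eigen}, because
$\E_x[e^{(p-1)(T_\tau+\varphi_\tau)}\mid Z]=e^{(p^2-1)T_\tau/2}$.

Finally, with $L=\log r$, the left side of \eqref{tail} is the probability of
$$\big\{T_\tau+\varphi_\tau+\tfrac12\log(q(Z_\tau)/q(x))>L\big\}.$$
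Outside an event of probability $O(1/L)$, we have
$|\varphi_\tau|\leq L^{1/4}\sqrt{T_\tau}$ and
$|\log(q(Z_\tau)/q(x))|\leq\sqrt L$. When these bounds hold and $L$ is large, the
displayed event is implied by $T_\tau>L+3L^{3/4}$ and implies
$T_\tau>L-3L^{3/4}$. We conclude by \eqref{clocktail}.
\end{proof}

\subsubsection{The motion of two points}

Theorem~\ref{t_cov} cannot be read off the law of the slope, since the variance
comes from the rare paths on which linearization fails. We must follow two points
until they separate.

For $0\leq x<y\leq1$ put $X_s=H_s(x)$, $Y_s=H_s(y)$ and $\Delta=Y-X$, a bounded
nonnegative martingale. Let $\Q=\Q_{x,y}$ have density $\Delta_\infty/\Delta_0$.
Under this Doob transform, $\Delta$ never vanishes and $(X,Y)$ is a strong Markov
process. Define
$$R=\log\frac{Y(1-X)}{X(1-Y)}\in(0,\infty],\qquad
\chi(r)=1-\frac r{e^r-1},\quad\chi(\infty)=1 .$$
The function $\chi$ is increasing, with $\chi(r)\leq r/2$ and
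$\chi(r)=r/2+O(r^2)$. We abbreviate $\chi(R)$ to $\chi$. Note that
\begin{equation}\label{DR}
\frac{X(1-Y)}\Delta=\frac1{e^R-1},\qquad\Delta=Y(1-X)(1-e^{-R}).
\end{equation}
Thus $c(X,Y)=2X(1-Y)+\Delta(1-\chi)$, from which
$$d\langle\Delta\rangle=2\Delta(\chi-\Delta)\,ds,\qquad
d\langle Y,\Delta\rangle=\Delta\,(q'(Y)+\chi)\,ds .$$
The first relation gives the exact identity
\begin{equation}\label{duhamel}
\frac{\E\Delta_\tau^2}{\Delta_0}=\EQ\Delta_\tau
=\Delta_0e^{-2\tau}+2\int_0^\tau e^{-2(\tau-s)}\,\EQ\chi(R_s)\,ds .
\end{equation}
Under $\Q$, the drifts of $\Delta$ and $Y$ are $2(\chi-\Delta)$ and $q'(Y)+\chi$.
While $R<\infty$, It\^o's formula gives the following rates under $\Q$, where $q$
and $q'$ are evaluated at $Y$:
\begin{equation}\label{table}
\begin{array}{c|cccc}
&\log\Delta&\log Y&w(Y)&\log q(Y)\\ \hline
\text{drift}&\chi/\Delta-1&\chi/Y-1&\chi/(2q)&\chi q'/q-2\\
\text{bracket}&2(\chi/\Delta-1)&2(1-Y)/Y&1/(2q)&2q'^2/q
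\end{array}
\end{equation}

\begin{lemma}\label{l_sub}
The process $\chi(R_s)$ is a $\Q$-submartingale.
\end{lemma}

\begin{proof}
Since $c\geq0$, the product $X(1-Y)$ is a nonnegative $\Prob$-supermartingale.
Hence $\xi=X(1-Y)/\Delta$ is a $\Q$-supermartingale. By \eqref{DR},
$1-\chi=\xi\log(1+1/\xi)$, which is a concave increasing function of $\xi$.
\end{proof}

The next lemma says that, very near an endpoint, two points which have begun to
separate finish doing so almost at once.

\begin{lemma}\label{l_sep}
As $L\to\infty$, we have $\EQ\chi(R_{1/L})\to1$, uniformly over the starting
points such that $R_0=L^{-2}$ and $q(y)\leq\exp(-L^{1/4})$.
\end{lemma}

\begin{proof}
The reflection $(x,y)\mapsto(1-y,1-x)$ preserves the model and $R$. Since
$1-x\leq e^{R_0}(1-y)$, we may assume that $y\leq3\exp(-L^{1/4})$. Fix $K\geq1$.
Let $S_K$ be the first time at which $R\geq K$, and let
$I=\int_0^{S_K}ds/Y_s$.

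By \eqref{table} and \eqref{DR}, before $S_K$ the nonnegative process
$\log(Y/\Delta)$ has drift
$$-\frac{\chi X}{Y\Delta}\leq-\frac{c_K}Y,\qquad
c_K=\inf_{0<r\leq K}\frac{\chi(r)}{e^r-1}>0 .$$
Its initial value is $O(\log L)$ by \eqref{DR}. Localization and optional stopping
give $\EQ I=O(\log L)$, with a constant depending on $K$. The drift of $\log Y$ is
at most $1/Y$, and its bracket rate is at most $2/Y$. By Doob's inequality,
$$\EQ\sup_{s\leq S_K}\log(Y_s/y)\leq\EQ I+2\sqrt{2\EQ I}=O(\log L).$$
This is negligible compared with $\log(1/y)$. So, with probability tending to one,
$Y\leq\sqrt y$ up to $S_K$ and $I\leq L$. In that case
$S_K\leq L\sqrt y\leq1/L$. By Lemma~\ref{l_sub},
$$\EQ\chi(R_{1/L})\geq\chi(K)\,\Q(S_K\leq1/L)\to\chi(K),$$
and $K$ is arbitrary.
\end{proof}

\begin{lemma}\label{l_key}
Fix $x\in(0,1)$. Let $y=x+\delta$ and $L=\log(1/\delta)\to\infty$.
\begin{itemize}
\item[i)] For fixed $s>0$, $\EQ\chi(R_s)\sim a_s(x)\sqrt{2/(\pi L)}$.
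\item[ii)] If $s/\sqrt L\to t\in(0,\infty)$, then
$\EQ\chi(R_s)\to\Prob(|\cN|\leq t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Constants may depend on $x$, and $L$ is large. Put
$$L_\pm=L\pm L^{2/3},\qquad S=\inf\{u:R_u\geq L^{-2}\},\qquad
\Theta_u=\int_0^u\frac{dv}{2q(Y_v)} .$$
Let $S^*$ be the minimum of $S$ and the time at which $\Theta$ reaches $L_+$. It
is finite because $\Theta_u\geq2u$.

\emph{Step 1: locating $S$.} Before $S$ we have $0\leq\chi\leq L^{-2}/2$. By
\eqref{table} and the Dambis--Dubins--Schwarz theorem there is, on an enlarged
space, a Brownian motion $b$ started at $w(x)$ such that
\begin{equation}\label{couple}
|w(Y_u)-b_{\Theta_u}|\leq1/L,\qquad u\leq S^* .
\end{equation}
Define $\sigma$ from $b$ by \eqref{sigma}. Since
$du=\frac12\cosh^{-2}(w(Y_u))\,d\Theta_u$ and $\log\cosh$ is $1$-Lipschitz,
$$e^{-2/L}\sigma(\Theta_u)\leq u\leq e^{2/L}\sigma(\Theta_u),\qquad u\leq S^* .$$
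We have $1\leq(1-X)/(1-Y)\leq e^R$. Hence, before $S$, \eqref{DR} gives
$\Delta=q(Y)R\,(1+O(R))$ and $\chi/\Delta=(1+O(R))/(2q(Y))$. Set
$\Gamma=\log\Delta-\frac12\log q(Y)$. By \eqref{table}, up to $S^*$,
$$d\Gamma=(1+O(L^{-2}))\,d\Theta+dM,\qquad d\langle M\rangle\leq C\,d\Theta,$$
where $M$ is a continuous local martingale started at $0$. Also
$\Gamma_0=-L+O(1)$ and $\log R=\Gamma+|w(Y)|+O(1)$. Therefore
$$\log R_u=\Theta_u-L+M_u+|b_{\Theta_u}|+O(1),\qquad u\leq S^* .$$
By the exponential martingale inequality, outside an event of probability $O(1/L)$
we have $|M_u|+|b_{\Theta_u}|\leq L^{3/5}$ for all $u\leq S^*$. Suppose this
holds. Since $\log R_{S^*}<0$, we get $\Theta_{S^*}<L_+$, so $S^*=S$. Since
$\log R_S=-2\log L$, we get $\Theta_S>L_-$. Thus, outside an event of probability
$O(1/L)$,
\begin{equation}\label{sandwich}
L_-<\Theta_S<L_+,\qquad e^{-2/L}\sigma(L_-)\leq S\leq e^{2/L}\sigma(L_+).
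\end{equation}

\emph{Step 2: two bounds.} As $\chi\leq L^{-2}$ before $S$,
\begin{equation}\label{upper}
\EQ\chi(R_s)\leq\Q\big(\sigma(L_-)\leq e^{2/L}s\big)+O(1/L).
\end{equation}
Let $D=\{\min_{[L_-,L_+]}|b|\leq L^{1/4}\}$. If \eqref{sandwich} holds and $D$
does not, then $q(Y_S)\leq e^{-2|w(Y_S)|}\leq\exp(-L^{1/4})$ by \eqref{couple}.
Apply the strong Markov property at $S$, then Lemma~\ref{l_sep}, then
Lemma~\ref{l_sub} between the times $S+1/L$ and $s$. With $s'=e^{-2/L}(s-1/L)$ we
obtain
\begin{equation}\label{lower}
\EQ\chi(R_s)\geq(1-o(1))\,\Q\big(\sigma(L_+)\leq s',\,D^c\big)-O(1/L).
\end{equation}

\emph{Step 3: removing $D$.} By Brownian scaling, $\Q(D)\to0$. So ii) follows from
\eqref{upper}, \eqref{lower} and Lemma~\ref{l_clock}.

Now fix $s$. A Brownian motion started in $[-L^{1/4},L^{1/4}]$ hits $0$ within
time $L^{2/3}/2$ with probability tending to one, uniformly in the starting point.
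By recurrence, it then adds more than $s$ to $\sigma$ within a further time
$L^{2/3}/2$, again with probability tending to one. Apply this at the first time
after $L_-$ at which $|b|\leq L^{1/4}$. For large $L$,
$$\Q\big(\sigma(L_-)\leq s,\,D\big)
\leq2\,\Q\big(\sigma(L_-)\leq s<\sigma(L+2L^{2/3})\big).$$
The right side is $o(L^{-1/2})$, since by \eqref{clocktail} it is twice the
difference of two probabilities with the same equivalent. Hence $D^c$ can be
dropped from \eqref{lower}, and \eqref{clocktail} gives i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_cov}]
Multiply \eqref{duhamel} by $\sqrt L$. By Lemma~\ref{l_sub},
$\sqrt L\,\EQ\chi(R_s)\leq\sqrt L\,\EQ\chi(R_\tau)$ for $s\leq\tau$.
Lemma~\ref{l_key} i) and dominated convergence then give
$$\frac{\sqrt L}\delta\,\E\Delta_\tau^2\to
2\sqrt{\frac2\pi}\int_0^\tau e^{-2(\tau-s)}a_s(x)\,ds=\kappa_\tau(x),$$
where the equality is Fubini's theorem. The term $(\E\Delta_\tau)^2=\delta^2$ is
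negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_width}]
Fix $t>0$. Put $\delta=\delta_t=\exp(-\tau^2/t^2)$ and
$\Pi(t)=\Prob(|\cN|\leq t)$. By \eqref{duhamel} and Lemma~\ref{l_key} ii), for
fixed $x\in(0,1)$ and $u\geq0$,
\begin{equation}\label{longmean}
\E^{\Q_{x,x+\delta}}\Delta_{\tau-u}\xrightarrow[\tau\to\infty]{}\Pi(t).
\end{equation}
The mean absorption time of a point started at $z$ is
$-z\log z-(1-z)\log(1-z)\leq1$. Once both points are absorbed,
$\Delta\in\{0,1\}$. So, for any starting pair and $u>0$,
$$\Q(\Delta_u=1)\geq\Prob(\Delta_u=1)\geq\E\Delta_u-\Prob(0<\Delta_u<1)
\geq\Delta_0-2/u .$$
The Markov property gives
$\EQ\Delta_{\tau-u}-2/u\leq\Q(\Delta_\tau=1)\leq\EQ\Delta_\tau$. Using
\eqref{longmean} and then letting $u\to\infty$, we find that
$\Q_{x,x+\delta}(\Delta_\tau=1)\to\Pi(t)$.

Let $\omega=B_\tau-A_\tau$. By Fubini's theorem,
$$\E\Big(1-\frac\omega\delta\Big)_+
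=\frac1\delta\int_{-\delta}^1\Prob(x\leq A_\tau,\,B_\tau\leq x+\delta)\,dx
=\int_0^{1-\delta}\Q_{x,x+\delta}(\Delta_\tau=1)\,dx+O(\delta).$$
For the two end intervals we used
$\Prob(B_\tau\leq\delta)\leq\E H_\tau(\delta)=\delta$ and its mirror image. Hence
$\E(1-\omega/\delta_t)_+\to\Pi(t)$. For $t'>t$ we have
$\delta_t/\delta_{t'}\to0$ and
$$\E(1-\omega/\delta_t)_+\leq\Prob(\omega<\delta_t)
\leq\frac{\E(1-\omega/\delta_{t'})_+}{1-\delta_t/\delta_{t'}} .$$
Since $\Pi$ is continuous,
$\Prob(\tau^{-2}\log(1/\omega)>t^{-2})\to\Pi(t)=\Prob(\cN^{-2}>t^{-2})$.
\end{proof}

\subsection{Results for the discrete model}

\subsubsection{Weak convergence}

\begin{proof}[Proof of Theorem~\ref{t_limit} ii)]
Fix $x_1,\dots,x_d$. The array $(H_i^{(k)}(x_j))_{i\leq m,\,j\leq d}$ is a Markov
chain in $k$, with centered increments bounded by $\epsilon$. Consider two
coordinates at positions $x$ and $y$, belonging to curves $i$ and $i'$. Since
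$0\leq\psi_u\leq1$, their increments have covariance
$h\,\mathbf 1_{i=i'}\,(c(x,y)+O(\epsilon))$, uniformly in $x$ and $y$.

Extend $\psi$ by zero outside $[0,1]$. The limiting covariance is bounded and
continuous. It is that of $m$ copies of \eqref{sde} driven by independent noises,
and its martingale problem is well posed by pathwise uniqueness. These are the
hypotheses of the diffusion approximation theorem \cite[Theorem 7.4.1]{EK}, which
gives convergence of the finite dimensional laws at time $\tau$.

For a nondecreasing function, the modulus of continuity at scale $1/d$ is at most
twice the largest increment on the grid of mesh $1/d$. As $H_\tau$ is continuous,
finite dimensional convergence therefore implies tightness in $\mathcal C([0,1])$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_clt}]
As in \cite{DLM}, $|j_i(y)/n-H_i^{(N)}(f^{-1}(y))|\leq1/n$. It is thus enough to
study $G_m(x)=m^{-1/2}\sum_i(H_i^{(N)}(x)-x)$. Given the knots, the summands are
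i.i.d., centered and bounded. Let $\mathrm r^U(x,y)$ be their conditional
covariance. Its first two moments are expectations of bounded continuous functions
of $(H_1^{(N)},H_2^{(N)})$. By Theorem~\ref{t_limit} ii), they converge to the
covariance of $H_\tau$ at $(x,y)$ and to its square. So $\mathrm r^U(x,y)$
converges in $L^2$. Lindeberg's theorem, applied conditionally, gives the finite
dimensional convergence of $G_m$.

An increment of $H_i^{(N)}$ of length $\delta$ lies in $[0,1]$ and has conditional
mean $\delta$. Hence
$$\E\big(G_m(x+\delta)-G_m(x)\big)^4\leq3\delta^2+\delta/m\leq4\delta^2
\qquad(\delta\geq1/m).$$
By Kolmogorov's criterion, the linear interpolations of $G_m$ on the grid of mesh
$1/m$ are tight. By monotonicity, $G_m$ differs from its interpolation by at most
$m^{-1/2}$ plus its largest grid increment in absolute value. The latter has
fourth moment at most $4/m$. This proves the convergence.

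For fixed $x$ and $\alpha>\frac12$, Theorem~\ref{t_cov} shows that
$|G(x+\delta)-G(x)|/\delta^\alpha\to\infty$ in probability, hence almost surely
along a subsequence. Taking rational $\alpha$ and using Fubini's theorem gives the
last assertion.
\end{proof}

\subsubsection{The steepness}

\begin{proof}[Proof of Theorem~\ref{t_discrete}]
All constants in this proof are absolute. Put
$$\lambda=\mu^2/2,\qquad\ell=\tfrac12\log(1/\epsilon),\qquad
\gamma=\mu\tanh(\mu\ell).$$
Let $W$ be one step of \eqref{scheme}, built from $(U,\eta)$, and define
$$\cK g(y)=\E\big[(W^{-1})'(y)^\lambda\,g(W^{-1}(y))\big].$$
By the chain rule and independence, $\E e^{-\lambda\Sigma_N}=\int_0^1\cK^N1$.
Since $\E W'(x)=1$, a change of variables and Jensen's inequality give
$$\|\cK g\|_1\leq\int_0^1\E[W'(x)^{1-\lambda}]\,|g(x)|\,dx\leq\|g\|_1 .$$
We shall construct a function $F$ such that
\begin{equation}\label{quasi}
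\|F-1\|_1\leq\mu,\qquad\|\cK F-(1-h\gamma)F\|_1\leq Ch\mu^2 .
\end{equation}
Telescoping then gives
$|\int\cK^N1-(1-h\gamma)^N|\leq2\mu+C\tau_N\mu^2$. This proves the theorem,
because $|(1-h\gamma)^N-e^{-\tau_N\gamma}|\leq Nh^2\gamma^2\leq\tau_N\mu^2$.

\emph{Step 1: the function $F$.} Let $v=-\frac12\log q$, which is positive with
integral one. Put
$$F=\Phi\circ v,\qquad
\Phi(z)=\frac{\cosh(\mu(\ell-z)_+)}{\cosh(\mu\ell)}\quad(z\geq0).$$
We have $0<\Phi\leq1$, $\Phi(0)=1$ and $\Phi'(0)=-\gamma$. On $[0,\ell)$,
$$\Phi''=\mu^2\Phi,\qquad|\Phi'(z)|\leq\min\big(\mu\Phi(z),\mu^2(\ell-z)\big),
\qquad\Phi(z)\leq2e^{-\mu z}.$$
So $|F-1|\leq\mu v$, which is the first part of \eqref{quasi}. The function $F$
has a Lipschitz derivative and is constant on $\{q\leq\epsilon\}$. On
$\{q>\epsilon\}$, for $j=1,2,3$,
\begin{equation}\label{Fbounds}
|F^{(j)}|\leq C\mu^2\,\frac{1+\log(q/\epsilon)}{q^j},\qquad
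F\leq2q^{\mu/2},\qquad|F'|\leq\mu q^{\mu/2-1}.
\end{equation}
The function $\Phi'+\gamma\Phi$ vanishes at $0$ and is $2\mu^2$-Lipschitz. Hence,
on the same set,
\begin{equation}\label{Feq}
(qF')'-\frac{\lambda}{2q}F=\Phi'(v)-\mu^2F=-\gamma F+O\big(\mu^2(1+v)\big).
\end{equation}

\emph{Step 2: one inverse step.} Let $V=U+\epsilon\eta\in[9\epsilon,1-9\epsilon]$.
Then $W^{-1}(y)=y+d_0$ and $(W^{-1})'(y)=1+d_1$, where
$$d_0=-\epsilon\eta\,\psi_V(y),\qquad d_1=-\epsilon\eta\,\psi_V'(y).$$
We have $|d_0|\leq\epsilon$ and $|d_1|\leq\min(1/9,\epsilon/q(y))$. Given $\eta$,
the variable $V$ is uniform on
$[10\epsilon+\epsilon\eta,1-10\epsilon+\epsilon\eta]$. Since $\E\eta=0$,
$$\E d_0=\frac\epsilon{1-20\epsilon}\,\E\Big[\eta\int_0^{\epsilon\eta}
\big(\psi_{10\epsilon+t}(y)-\psi_{1-10\epsilon+t}(y)\big)\,dt\Big],$$
and the same formula holds for $d_1$, with $\psi'$ in place of $\psi$. These
formulas, \eqref{gram} and the bound $|\psi_u'|\leq1/q(u)$ give, for all $y$,
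\begin{equation}\label{mom1}
|\E d_0|\leq Ch,\qquad\E d_0^2\leq Chq,\qquad|\E d_1|+\E d_1^2\leq Ch/\epsilon .
\end{equation}
Suppose now that $q(y)>20\epsilon$. Then $\psi_u(y)=(1-y)/(1-u)$ for
$u\leq11\epsilon$, and $\psi_u(y)=y/u$ for $u\geq1-11\epsilon$. The same formulas
become
\begin{equation}\label{mom2}
\begin{aligned}
\E d_0&=h\,(q'+O(\epsilon)),&\qquad\E d_0^2&=h\,(2q+O(\epsilon)),\\
\E d_1&=O(h),&\E d_1^2&=h\,(1/q+O(1)).
\end{aligned}
\end{equation}
By the Cauchy--Schwarz inequality, $\E|d_0d_1|\leq Ch$ for all $y$. Write
$\cK F(y)-F(y)=E_1+E_2+E_3$, where
\begin{align*}
E_1&=\E[F(y+d_0)-F(y)],\\
E_2&=F(y)\,\E[(1+d_1)^\lambda-1],\\
E_3&=\E\big[((1+d_1)^\lambda-1)(F(y+d_0)-F(y))\big],
\end{align*}
and note that
$(1+d_1)^\lambda-1=\lambda d_1-\frac12\lambda(1-\lambda)d_1^2+O(\lambda|d_1|^3)$.

\emph{Step 3: the region $q(y)\leq20\epsilon$.} Between $y$ and $y+d_0$ we have
$q\leq21\epsilon$, so $|F'|\leq C\mu^2/\epsilon$ and
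$|F''|\leq C\mu^2/\epsilon^2$ almost everywhere. By \eqref{mom1}, each $E_j$ is
$O(h\mu^2/\epsilon)$. So is $h\gamma F\leq h\mu^2\ell$. The region has length
$O(\epsilon)$, and it contributes $O(h\mu^2)$ to \eqref{quasi}.

\emph{Step 4: the region $q(y)>20\epsilon$.} Between $y$ and $y+d_0$, the function
$q$ stays within a factor $1\pm\frac1{20}$ of $q(y)$. Moreover
$\E|d_0|^3\leq Ch\epsilon q$ and $\E|d_1|^3\leq Ch\epsilon/q^2$. Taylor's formula,
\eqref{Fbounds} and \eqref{mom2} give
\begin{align*}
E_1&=h\,(qF')'+O\big(h\mu^2\,\epsilon q^{-2}\log(q/\epsilon)\big),\\
E_2&=-h\,\frac\lambda{2q}F
+O\big(h\mu^2(1+\mu^2q^{\mu/2-1}+\epsilon q^{-2})\big),\\
E_3&=O\big(h\mu^3q^{\mu/2-1}\big).
\end{align*}
Combined with \eqref{Feq}, these estimates yield
$$|\cK F-(1-h\gamma)F|\leq
Ch\mu^2\Big(1+v+\mu q^{\mu/2-1}+\epsilon q^{-2}\log(q/\epsilon)\Big).$$
Each term in the parentheses has an integral over $\{q>20\epsilon\}$ bounded by an
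absolute constant. This proves \eqref{quasi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_regimes}]
Write $H=H_1^{(N)}$. For $t\geq0$,
$\Prob(\Sigma_N<-t)=\E\int_0^1H'\mathbf 1_{\{H'<e^{-t}\}}\leq e^{-t}$. So the
negative part of $\Sigma_N$ is bounded in probability, and removing it changes
$\E e^{-\lambda\Sigma_N}$ by at most $\lambda/(1-\lambda)$. The continuity theorem
for Laplace transforms therefore applies.

Fix $z>0$. For i) and ii), take $\mu=\sqrt{2z}/\tau_N$ in
Theorem~\ref{t_discrete}. For iii), take $\mu^2=2z/(\tau_N\log(1/\epsilon))$, so
that $\mu\log(1/\epsilon)\to0$ and the main term tends to $e^{-z}$. In all three
cases $\mu+\tau_N\mu^2\to0$.
\end{proof}

\end{document}
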